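# Variational Convexity in Non-Euclidean Norms and the Loss of Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Euclidean space, uniform quadratic growth at level $s$ is equivalent to variational $s$-convexity. We determine how much of the level can be lost under other norms. If a Banach space has an equivalent 2-uniformly convex norm, a loss of $e^{-c/t}$ suffices on balls of small radius $t$. Up to the constant in the exponent, this is best possible at every level $s\neq0$ in $\ell_p^n$ for $n\ge4$, $1<p<\infty$, $p\ne2$, and in some finite $\ell_2$-power of every non-Hilbert space. Without such a renorming, a positive level can be lost entirely. We also construct, on a uniformly convex and uniformly smooth space, a prox-regular Lipschitz function that is not variationally hypo-convex at any level.

**Keywords:** *variational convexity, prox-regularity, uniform quadratic growth, non-Euclidean norms, type and cotype*

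## 1 Introduction and statement of results

Variational convexity [11] and prox-regularity [10] both come with a numerical level, and Rockafellar [12] showed that the levels match exactly. Uniform quadratic growth at level $s$ is equivalent to variational $s$-convexity, and for $s<0$ this identifies prox-regularity with variational hypo-convexity. The definitions make sense for any norm, but the proof starts by subtracting a multiple of the squared norm, a step that needs an inner product. We ask how much of the conclusion survives without that step.

Let $Y$ be a real Banach space with norm $\|\cdot\|$, and let $B_t$ be its open ball of radius $t$ about $0$. For a closed proper function $f:Y\to(-\infty,\infty]$, let $\partial f$ be the limiting subdifferential [8], and let $\operatorname{gph}_\rho\partial f$ be the part of its graph where $f(x)<\rho$. Fix $\bar v\in\partial f(\bar x)$. As in [12], $f$ has *uniform quadratic growth at level $s$* at $\bar x$ for $\bar v$ if, for some neighborhood $\mathcal X\times\mathcal V$ of $(\bar x,\bar v)$ and some $\rho>f(\bar x)$,

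$$f(x')\ge f(x)+\langle v,x'-x\rangle+\frac s2\|x'-x\|^2 \tag{1.1}$$

whenever $x'\in\mathcal X$ and $(x,v)\in(\mathcal X\times\mathcal V)\cap\operatorname{gph}_\rho\partial f$. Having this property at some level is *prox-regularity*.

A function $g$ is *$s$-convex* on a convex set if, for all $x_0,x_1$ in the set and $\lambda\in(0,1)$,

$$g((1-\lambda)x_0+\lambda x_1)\le(1-\lambda)g(x_0)+\lambda g(x_1)-\frac s2\lambda(1-\lambda)\|x_1-x_0\|^2. \tag{1.2}$$

Call a closed proper $g$ a *model of level $s$ and radius $t$* for $f$ if it is $s$-convex on $\mathcal X=\bar x+B_t$ and, for some $\mathcal V$ and $\rho$ as above,

$$\begin{array}{l} g\le f\text{ on }\mathcal X,\qquad (\mathcal X\times\mathcal V)\cap\operatorname{gph}\partial g=(\mathcal X\times\mathcal V)\cap\operatorname{gph}_\rho\partial f,\\ g(x)=f(x)\text{ for the pairs }(x,v)\text{ in this set.}\end{array} \tag{1.3}$$

*Variational $s$-convexity* means that a model of level $s$ exists. For $s<0$ it is also called variational hypo-convexity. The subgradients of an $s$-convex function satisfy (1.1), so in every norm a model yields growth at its own level. Only the converse is in question.

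A norm $|\cdot|$ is *2-uniformly convex* if $|\cdot|^2$ is $s$-convex for some $s>0$. It is *2-uniformly smooth* if $-|\cdot|^2$ is $s$-convex for some $s<0$. Equivalently, its modulus of convexity, or of smoothness, is of power type 2 [1]. Either property makes the space reflexive. Finite-dimensional spaces and the spaces $L^p$ with $1<p\le2$ have equivalent norms of the first kind.

**Theorem 1** (upper bound on the loss)**.** *The following properties of $Y$ are equivalent.*

(a) *$Y$ has an equivalent 2-uniformly convex norm.*

(b) *Whenever $f$ has uniform quadratic growth at a level $s\in\mathbb R$, there is $c>0$ such that, for all small $t>0$, $f$ has a model of level $s-e^{-c/t}$ and radius $t$, with $\mathcal V$ and $\rho$ independent of $t$.*

(c) *Whenever $f$ has uniform quadratic growth at a positive level, it has a model of some positive level.*

All levels here refer to the original norm. Thus, in these spaces, the exact bound of variational convexity, studied for the Euclidean norm in [5] and [13], is still the supremum of the growth levels. Our main result says that the exponentially small loss in (b) does occur.

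**Theorem 2** (matching lower bound)**.** *Let $s\ne0$, and let $Y$ contain an isometric copy of one of the following:*

(a) *$\ell_p^4$, where $1<p<\infty$ and $p\neq2$;*

(b) *$X^m$ with the norm $(\sum_i\|x_i\|^2)^{1/2}$, where the norm of $X$ does not come from an inner product and $m$ is sufficiently large, depending on $X$;*

(c) *when $s>0$, a plane whose unit circle has a corner.*

*Then there are a constant $C$ and a Lipschitz function $f$ on $Y$, having uniform quadratic growth at level $s$ at $0$ for $0$, with the following property. For $0<t\le1$, no $(s-e^{-C/t})$-convex function $g:B_t\to\mathbb R$ satisfies both $g\le f$ and $g(0)=f(0)$. In particular, $f$ is not variationally $s$-convex at $0$ for $0$.*

Growth at level $s$ makes $\bar v$ a regular subgradient and makes the localization of $\partial f$ $s$-monotone. These examples therefore also defeat the monotonicity criterion in [12, Theorem 1(d)].

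For the spaces $L^2(X)=L^2([0,1];X)$, the two theorems give a full classification.

**Corollary** (trichotomy)**.** *Let $Y=L^2(X)$ for a Banach space $X$.*

(a) *If $X$ is a Hilbert space, growth at level $s$ implies variational $s$-convexity.*

(b) *If $X$ is not isometric to a Hilbert space but has an equivalent 2-uniformly convex norm, the loss at small radius $t$ is always at most $e^{-c/t}$. For each $s\neq0$, it is at least $e^{-C/t}$ for some Lipschitz function.*

(c) *In every other case, some Lipschitz function has growth at a positive level but no model of positive level.*

For prox-regularity, one may be content with a model of any level at all. A different dividing line then appears. Recall that $X$ has *type 2* if $\mathbb E\|\sum\varepsilon_ix_i\|^2\le C\sum\|x_i\|^2$ for all finite families in $X$, where the $\varepsilon_i$ are independent random signs. It has *cotype 2* if the reverse inequality holds with some positive constant.

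**Theorem 3** (prox-regularity without a hypo-convex model)**.**

(a) *If $Y$ has an equivalent norm that is 2-uniformly convex, or one that is 2-uniformly smooth, then prox-regularity implies variational hypo-convexity at some level.*

(b) *If $X$ has neither type 2 nor cotype 2, some Lipschitz function on $L^2(X)$ is prox-regular at $0$ for $0$ but has no model there of any level.*

For $X=\ell_{3/2}\oplus_2\ell_3$, the space in (b) is uniformly convex and uniformly smooth. It is even the direct sum of two spaces covered by (a). When $X$ is a UMD space, type 2 and cotype 2 are equivalent to the existence of 2-uniformly smooth and 2-uniformly convex renormings, respectively [9, Chapter 10]. For such $X$, the implication in (a) thus holds in $L^2(X)$ exactly when $X$ has type 2 or cotype 2.

The closest work beyond Euclidean space is by Khanh, Khoa, Mordukhovich and Phat [7], who characterize variational convexity and relate the associated moduli under geometric assumptions on a Banach space. Their definition of strong variational convexity asks that $g-\frac s2\|\cdot\|^2$ be convex. As they point out, this agrees with (1.2) only in inner product spaces. We keep the definition of [12], including the condition $g\le f$, on which all our counterexamples rely.

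Several ingredients have precedents. The model in Theorem 1 is a modified Pasch–Hausdorff envelope [14, 9.11], and the passage from a uniformly convex function to a norm is in the spirit of [2]. The chain of midpoints in Theorem 2 resembles the laminate constructions of [3]. It exploits the known fact that centroids minimize sums of squared distances only in inner product spaces, cf. [4]. Theorem 3(b) uses the link between type 2 and the central limit theorem [6].

Two cases remain unsettled. We do not know whether every non-Euclidean norm already exhibits a loss without passing to a power. Outside the UMD class, the two parts of Theorem 3 need not cover all spaces $L^2(X)$.

## 2 Proving the theorems

We begin with the counterexamples, which share one construction. Write $j=\frac12\|\cdot\|^2$.

**Lemma 1.** *Let $q$ be a continuous quadratic form on a closed subspace $L\subset Y$, with $q\ge sj$ on $L$. Let $S$ be the closed unit ball of $L$, and let $K\ge|s|+1$ be a Lipschitz constant for $q$ on $S$. Then*

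$$f(y)=\inf_{x\in S}\{q(x)+4K\|y-x\|\} \tag{2.1}$$

*is Lipschitz, equals $q$ on $S$, and has uniform quadratic growth at level $s$ at $0$ for $0$.*

**Proof.** The first two assertions are immediate. For the third, we use the bound $\langle v,h\rangle\le f^\circ(y;h)$, valid for $v\in\partial f(y)$, where $f^\circ$ is Clarke's directional derivative.

Suppose that $d=\operatorname{dist}(y,S)>0$, and choose $x_0\in S$ with $\|y-x_0\|\le2d$. If $x'$ is a competitor in (2.1) at $y'$, use $x'+\lambda(x_0-x')$ as a competitor at $y'+\lambda(x_0-y)$, where $0<\lambda<1$. The objective changes by at most

$$\lambda K\big(2d+5\|y'-y\|-3\|y'-x'\|\big)\le\lambda K\big(-d+8\|y'-y\|\big).$$

Hence $f^\circ(y;x_0-y)\le-Kd$, and every subgradient at $y$ has norm at least $K/2$.

Next let $x\in L$ with $\|x\|<1$. At a point $y'$, the infimum in (2.1) can be restricted to $x'$ with $\|x'-x\|\le3\|y'-x\|$. Translating $x'$ and $y'$ together gives $f^\circ(x;h)\le q'(x)h$ for $h\in L$. Thus every $v\in\partial f(x)$ restricts to $q'(x)$ on $L$.

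Finally, let $v$ be any functional with that restriction and with $\|v\|<K/2$. For $x'\in S$,

$$q(x')\ge q(x)+\langle v,x'-x\rangle+sj(x'-x).$$

Replacing $x'$ on the right by $y'\in B_1$ changes that side by at most $(\|v\|+2|s|)\|y'-x'\|\le4K\|y'-x'\|$. This gives (1.1) on $B_1$. Taking $x=0$ and $v=0$ also shows that $0\in\partial f(0)$. $\square$

**The lower bound in Theorem 2.** Suppose that, for $L$ and $q$ as in Lemma 1, we have vectors $h_1,\dots,h_l\in L$ and a unit vector $e\in Y$ such that

$$\sum_ih_i=0,\qquad q(h_i)=sj(h_i),\qquad \gamma:=\sum_is\,j'(h_i;e)>0, \tag{2.2}$$

where $j'$ is the one-sided directional derivative. We show that (2.1) then has the required property, and afterwards verify (2.2) in each case.

Rescale so that $\sum\|h_i\|\le1$, and extend the sequence $h_i$ periodically. Choose $\bar\tau\in(0,1]$ with

$$s\,\frac{j(h_i+\tau e)-j(h_i)}{\tau}\ge s\,j'(h_i;e)-\frac{\gamma}{4l}\qquad\text{for all $i$ and }0<\tau\le\bar\tau. \tag{2.3}$$

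Given $t\in(0,1]$, put $\lambda=t/4$, and let $N$ be the least multiple of $l$ exceeding $18Kl/(\lambda\gamma)$. For $0\le k\le N$, define

$$\tau_k=2^{k-N}\bar\tau,\qquad x_k=\lambda(h_1+\dots+h_k),\qquad z_k=x_k+\lambda\tau_ke,$$

and for $k\geq1$ let $p_k=x_{k-1}-\lambda h_k\in L$. All these points lie in $B_t$. Since $\tau_k=2\tau_{k-1}$,

$$z_k-z_{k-1}=z_{k-1}-p_k=\lambda(h_k+\tau_{k-1}e).$$

Assume that $g\le f$ is $(s-\epsilon)$-convex on $B_t$ with $g(0)=0$, where

$$0\le\epsilon\le\min\{1,\gamma\tau_0/(8l)\}. \tag{2.4}$$

The midpoint inequality for $g$ and the parallelogram identity for $q$ read

$$\begin{aligned} g(z_k)+g(p_k)&\ge2g(z_{k-1})+2(s-\epsilon)\lambda^2j(h_k+\tau_{k-1}e),\\ q(x_k)+q(p_k)&=2q(x_{k-1})+2s\lambda^2j(h_k).\end{aligned}$$

Subtract, use $g(p_k)\le q(p_k)$, and divide by $\lambda\tau_k$. In terms of $a_k=[g(z_k)-q(x_k)]/(\lambda\tau_k)$, conditions (2.3) and (2.4) give

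$$a_k-a_{k-1}\ge\lambda\Big(s\,j'(h_k;e)-\frac\gamma{4l}-\frac{2\epsilon}{\tau_{k-1}}\Big)\ge\lambda\Big(s\,j'(h_k;e)-\frac\gamma{2l}\Big).$$

Summing yields $a_N-a_0\ge\lambda N\gamma/(2l)>9K$.

On the other hand, $g\le f$ gives $a_N\le4K$. The midpoint inequality at $0$, together with $g(-z_0)\le4K\lambda\tau_0$, gives $a_0\ge-4K-|s-\epsilon|\ge-5K$. This is a contradiction. Because $N=O(1/t)$, condition (2.4) holds for $\epsilon=e^{-C/t}$ with a constant $C$ independent of $t$.

We now verify (2.2). In case (c), let $h$ be a corner, and take $L=\mathbb Rh$, $q=sj$ on $L$, and the two vectors $\pm h$. Nondifferentiability at $h$ supplies $e$ with $j'(h;e)+j'(-h;e)>0$.

For the other cases, call a triple with sum $0$ *unbalanced* if $0$ does not minimize $e\mapsto\sum_i j(h_i+e)$. By convexity, $\sum_i j'(h_i;e)$ is then negative for some $e$ and positive for $-e$. So an unbalanced triple meets the last condition of (2.2) for either sign of $s$.

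In both cases, $L$ will be the plane spanned by an ellipse $h(\theta)=\cos\theta\,h(0)+\sin\theta\,h(\pi/2)$. Let $\theta_*$ maximize $sj(h(\theta))$, and define

$$q(rh(\theta))=r^2\,sj(h(\theta_*)).$$

This is a quadratic form on $L$ that majorizes $sj$, with equality on the lines through the maximizers.

In case (a), take $h(\theta)=(\cos(\theta+k\pi/4))_{k=0}^3$. Its norm has period $\pi/4$, so we may assume $|\theta_*|\le\pi/8$. The vectors

$$h(\theta_*-\pi/4),\qquad h(\theta_*+\pi/4),\qquad-\sqrt2\,h(\theta_*)$$

satisfy the first two conditions of (2.2). The numbers $u_\pm=\cos(\theta_*\pm\pi/4)/\cos\theta_*$ lie in $(0,1]$ and add up to $\sqrt2$. The first coordinate of the sum of the three gradients of $j$ is a positive multiple of

$$u_+^{p-1}+u_-^{p-1}-\sqrt2.$$

For fixed $u_\pm$, this expression is strictly decreasing in $p$ and vanishes at $p=2$. Hence the triple is unbalanced.

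In case (b), the parallelogram law fails on some plane $E\subset X$. That plane contains an unbalanced triple $b_0,b_1,b_2$. Otherwise the restriction of $j$ to $E$ would satisfy $\nabla j(a+b)=\nabla j(a)+\nabla j(b)$ for almost all $(a,b)$. Differentiating in $a$ and in $b$ as distributions would show that its third derivatives vanish, making it quadratic.

Put $\varphi(\theta)=\cos\theta\,b_0+\sin\theta\,(b_1-b_2)/\sqrt3$, so that $\varphi(2\pi i/3)=b_i$. Being unbalanced is an open condition. We can therefore choose a multiple $m$ of 3 such that the triple $\varphi(\theta+2\pi i/3)$, $i=0,1,2$, is unbalanced whenever $|\theta|\le\pi/m$. Take

$$h(\theta)=\big(\varphi(\theta+2\pi k/m)\big)_{k=0}^{m-1}\in X^m.$$

Its norm has period $2\pi/m$, so we may assume $|\theta_*|\le\pi/m$. The vectors $h(\theta_*+2\pi i/3)$ satisfy the first two conditions of (2.2). They are unbalanced because their first components are. Every higher power of $X$ contains $X^m$, so Theorem 2 is proved. $\square$

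**The counterexample in Theorem 3(b).** Fix $\nu\in(0,1]$. Gaussian averages dominate averages over signs up to an absolute constant. The failure of type 2 thus provides $x_1,\dots,x_m\in X$ with $\sum\|x_i\|^2\le\nu^2$ whose combination $G$ with independent standard Gaussian coefficients has $\|G\|_{L^2}=2$.

Let $\xi_1,\xi_2,\dots\in L^2(X)$ be independent, each taking the $2m$ values $\pm\sqrt m\,x_i$ with equal probabilities. They have the covariance of $G$, and $\|\xi_i\|_{L^2}\le\nu$. For a finite real sequence $a$, put $Ua=\sum a_i\xi_i$. There are $M\ge1$ and $\theta>0$, independent of the length of $a$, such that

$$\|Ua\|\le M|a|_2\ \text{ always},\qquad \|Ua\|\ge|a|_2\ \text{ if }|a|_\infty\le\theta|a|_2. \tag{2.5}$$

The first bound holds because the $\xi_i$ are independent and centered with values in a fixed finite-dimensional space. For the second, if $|a^k|_2=1$ and $|a^k|_\infty\to0$, then $Ua^k\to G$ in law by Lindeberg's theorem, so $\liminf\|Ua^k\|\ge2$.

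The failure of cotype 2 now provides unit vectors $w_1,\dots,w_n\in X$ and numbers $d_i>0$ with

$$\sum d_i^2=1,\qquad\Big\|\sum\varepsilon_id_iw_i\Big\|_{L^2}\le\theta\nu/M.$$

For $a\in\mathbb R^n$, put $Wa=\theta^{-1}\sum a_i\varepsilon_iw_i\in L^2(X)$. Conditioning on a single sign shows that $\|Wa\|\ge|a|_\infty/\theta$. With (2.5), this gives

$$|a|_2\le\|(Ua,Wa)\|\qquad\text{in }L^2(X)\oplus_2L^2(X). \tag{2.6}$$

The space $L^2(X)$ is isometric to the $\ell_2$-sum of countably many copies of $L^2(X)\oplus_2L^2(X)$. In the $k$th copy, carry out the construction with $\nu=1/k$. Let $L$ be the $\ell_2$-sum of the resulting subspaces $\{(Ua,Wa)\}$, and let $q$ be the sum of the forms $-\frac12|a|_2^2$. By (2.6), $-j\le q\le0$ on $L$. Lemma 1 produces a Lipschitz function $f$ with growth at level $-1$.

Suppose that $f$ has a model $g$ of level $-r$ and radius $t$, where we may take $r\ge0$ and $t\le1$. Working in one copy, set $\tau=t/(2M)$ and $z_i=\tau d_i(\xi_i,0)$. By (2.5), all signed partial sums of the $z_i$ lie in $B_t$. Applying the midpoint inequality $n$ times gives

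$$0=g(0)\le2^{-n}\sum_{\sigma\in\{\pm1\}^n}f\Big(\sum_i\sigma_iz_i\Big)+\frac r2\tau^2\nu^2.$$

For $a=(\sigma_id_i)$, the point $\tau(Ua,Wa)$ belongs to $S$ and is within $\tau\nu/M$ of $\sum\sigma_iz_i$. By (2.1), each value of $f$ above is therefore at most $-\tau^2/2+4K\tau\nu/M$. Dividing by $\tau^2$, we obtain

$$0\le-\frac12+\frac{8K\nu}t+\frac{r\nu^2}2.$$

Since $K$, $r$ and $t$ are the same for all copies, this fails for small $\nu$. $\square$

**Recognizing a model.** We turn to the positive results, where $Y$ is reflexive. Normalize to $\bar x=0$, $\bar v=0$ and $f(0)=0$. Choose $\eta\in(0,1]$ so that (1.1) holds for $\|x'\|\le\eta$ and for $(x,v)$ in

$$\mathcal G=\{(x,v)\in\operatorname{gph}_\eta\partial f:\ \|x\|\le\eta,\ \|v\|\le\eta\}.$$

In particular, $f(x)\ge-|s|j(x)$ when $\|x\|\le\eta$.

We use two standard tools. By Ekeland's principle, if $F$ is closed, bounded below and finite at $0$, then for each $\nu>0$ some $x$ with $F(x)\le F(0)$ minimizes $F+\nu\|\cdot-x\|$. By the sum rule [8, Theorem 2.33], if $f+\psi$ has a finite local minimum at $x$, with $\psi$ convex and continuous near $x$, then $0\in\partial f(x)+\partial\psi(x)$.

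**Lemma 2.** *Let $R,\sigma\in(0,\eta]$ and $s'\in\mathbb R$ satisfy $(|s|+|s'|)R\le\sigma/8$. Let $g\le f$ be finite, continuous and $s'$-convex on $B_R$. Suppose that $g(x)=f(x)$ and $v\in\partial g(x)$ for every $(x,v)\in\mathcal G$ with $\|x\|<R$ and $\|v\|<\sigma$. Then (1.3) holds with $\mathcal X=B_{R/3}$, $\mathcal V=\{\|v\|<\sigma/8\}$ and $\rho=\eta$.*

**Proof.** Let $v\in\partial g(y)$ with $(y,v)\in\mathcal X\times\mathcal V$. Apply Ekeland's principle with $\nu=\sigma/8$ to $f+\frac\sigma2\|y-\cdot\|$ on the closed ball of radius $R$. The resulting point $x$ satisfies

$$f(x)+\tfrac\sigma2\|y-x\|\le\tfrac\sigma2\|y\|.$$

Hence $f(x)<\eta$. Since $f(x)\ge-\frac\sigma{16}\|x\|$, also $\|x\|\le\frac{16}7\|y\|<R$. The sum rule gives $w\in\partial f(x)$ with $\|w\|\le\frac58\sigma$ and $\langle w,y-x\rangle\ge\frac38\sigma\|y-x\|$.

By hypothesis, $g(x)=f(x)$ and $w\in\partial g(x)$. As $\partial g$ is $s'$-monotone,

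$$-\tfrac\sigma6\|y-x\|\le-|s'|\,\|y-x\|^2\le\langle v-w,y-x\rangle\le-\tfrac\sigma4\|y-x\|.$$

Thus $x=y$ and $g(y)=f(y)<\eta$. Now $v$ is a regular subgradient of $g$ at $y$, and $g\le f$, so $v\in\partial f(y)$. The opposite inclusion is part of the hypothesis. $\square$

Setting such a $g$ equal to $\infty$ outside the closed ball of radius $R/2$ turns it into a model of radius $R/3$.

**The upper bound in Theorem 1.** Assume (a). Choose a norm with $\|\cdot\|\le|\cdot|\le D\|\cdot\|$ for which $\frac12|\cdot|^2$ is $\kappa$-convex relative to $|\cdot|$, where $0<\kappa\le1$. The model will come from a penalty whose exponent is barely above 1.

**Lemma 3.** *Fix $A,\delta>0$. For $T>0$, set*

$$\alpha=\frac{256AT}{\delta\kappa^3},\qquad\beta=\frac{\kappa^2\alpha}{32},\qquad\epsilon=\frac A{2T}\,8^{-1/\alpha},$$

$$\Theta(x,z)=\delta|z|+\delta|z|^{1+\alpha}\Big(1+\beta\frac{|x|^2}{T^2}\Big)\qquad\text{for }|x|\le T,\ |z|\le2T.$$

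*If $T$ is small enough, $\Theta$ is convex and, relative to $|\cdot|$, is $\delta$-Lipschitz in $x$ and $5\delta$-Lipschitz in $z$. Along any segment with direction $(h,k)$, its distributional second derivative is at least*

$$\mu(h,k)=A|h||k|+A|k|^2-\epsilon|h|^2.$$

**Proof.** Take $T$ so small that $\alpha\le1$, $2T\le1$ and $(2T)^\alpha\ge\frac12$. The Lipschitz bounds follow directly. If $k=0$, then $\Theta$ is convex along the segment and $\mu\le0$. So let $k\ne0$.

Along the segment, write $r=|z|$, $P=r^{1+\alpha}$ and $M=1+\beta|x|^2/T^2$. These functions are nonnegative, convex and Lipschitz. Hence $(PM)''=P''M+2P'M'+PM''$ has nonnegative singular part, and it suffices to estimate its density.

Almost everywhere, we have $r>0$, $r''\geq0$ and $(r')^2+rr''\ge\kappa|k|^2$. Consequently,

$$P''\ge\alpha\kappa r^{\alpha-1}|k|^2,\quad|P'|\le2r^\alpha|k|,\quad M''\ge\frac{2\kappa\beta|h|^2}{T^2},\quad|M'|\le\frac{2\beta|h|}T.$$

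Put $a=r^{(\alpha-1)/2}|k|$ and $b=r^{(\alpha+1)/2}|h|/T$. Since $8\beta ab\le\frac12\kappa\alpha a^2+\kappa\beta b^2$,

$$\Theta''\ge\delta\big(\alpha\kappa a^2-8\beta ab+2\kappa\beta b^2\big)\ge8AT(a^2+b^2).$$

This proves convexity. Also $4ATa^2\ge A|k|^2$, because $r^{\alpha-1}\ge(2T)^{\alpha-1}\ge1/(4T)$. It remains to bound $4AT(a^2+b^2)$ from below.

If $r^\alpha\ge\frac18$, that quantity is at least $8ATab=8Ar^\alpha|h||k|\ge A|h||k|$. If $r^\alpha<\frac18$, then $r^{\alpha-1}\ge8^{1/\alpha-1}$, and

$$4ATa^2\ge\frac{AT}2\,8^{1/\alpha}|k|^2\ge A|h||k|-\epsilon|h|^2.\qquad\square$$

Apply the lemma with $A=2(|s|+1)$ and $\delta=\eta/(7D)$, and put $s'=s-D^2\epsilon$. For small $T$ we have $2|s'|\le A$. Since $\big|\|h+k\|^2-\|h\|^2\big|\le2\|h\|\|k\|+\|k\|^2$, it follows that

$$s\|h\|^2+\mu(h,k)\ge s'\|h+k\|^2. \tag{2.7}$$

Require also $T\le\eta$ and $(|s|+|s'|)T\le\delta/4$. With $R=T/(8D)$, define for $y\in B_R$

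$$g(y)=\inf_{|x|\le T}F_y(x),\qquad F_y(x)=f(x)+\Theta(x,y-x).$$

This function is finite and Lipschitz. It satisfies $g\le f$ because $\Theta(y,0)=0$.

To prove that $g$ is $s'$-convex, fix $y\in B_R$ and $\nu\in(0,\delta]$. Let $x$ be an Ekeland point of $F_y$ on $\{|x|\le T\}$. From

$$\tfrac\delta2|x|-\delta|y|\le F_y(x)\le F_y(0)\le2\delta|y|$$

we get $|x|\le6|y|<T$ and $f(x)<\eta$. The sum rule and the chain rule of convex analysis give $v\in\partial f(x)$ and $(v_1,v_2)\in\partial\Theta(x,y-x)$ with $\|v+v_1-v_2\|\le\nu$. The Lipschitz bounds imply $\|v\|\le6D\delta+\nu\le\eta$, so $(x,v)\in\mathcal G$.

For $|x'|\le T$ and $y'\in B_R$, put $h=x'-x$ and $k=y'-y-h$. Lemma 3 gives

$$\Theta(x',y'-x')\ge\Theta(x,y-x)+\langle v_1,h\rangle+\langle v_2,k\rangle+\tfrac12\mu(h,k).$$

Add (1.1), use (2.7), and take the infimum over $x'$. The result is

$$g(y')\ge g(y)+\langle v_2,y'-y\rangle+\frac{s'}2\|y'-y\|^2-2T\nu.$$

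When $y=(1-\lambda)y_0+\lambda y_1$, average this over $y'=y_0,y_1$ with weights $1-\lambda,\lambda$. The linear term cancels, and letting $\nu\to0$ gives (1.2) at level $s'$.

Next let $(y,v)\in\mathcal G$ with $\|y\|<R$ and $\|v\|<\delta/2$. From (1.1), the bound $\Theta(x,z)\ge\delta|z|$, and $\|x'-y\|^2\le2\|y'-y\|^2+2\|y'-x'\|^2$, we obtain

$$F_{y'}(x')\ge f(y)+\langle v,y'-y\rangle-|s|\,\|y'-y\|^2+\big(\tfrac\delta2-2T|s|\big)|y'-x'|.$$

The last term is nonnegative. Hence $g(y)=f(y)$ and $v\in\partial g(y)$.

Lemma 2, with $\sigma=\delta/2$, now provides a model of level $s'$ and radius $t=T/(24D)$, with $\mathcal V$ and $\rho$ independent of $t$. Because $\alpha$ is a constant multiple of $t$, there is $c>0$ such that $s-s'=D^2\epsilon\le e^{-c/t}$ for all small $t$. This establishes (a)$\Rightarrow$(b), and (b)$\Rightarrow$(c) is immediate.

For (c)$\Rightarrow$(a), take $f=\|\cdot\|$. Its subgradients of norm below $\frac12$ occur only at $0$, so it has growth at level 1 at $0$ for $0$. Let $g$ be a model of level $s'>0$ and radius $t$. The even part $g_0$ of $g$ is $s'$-convex on $B_t$ and satisfies $s'j\le g_0\le\|\cdot\|$ there. Being bounded and convex, it is Lipschitz on $B_{t/2}$.

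The set $H=\{x\in B_t:g_0(x)\le s't^2/32\}$ is a symmetric convex neighborhood of $0$ contained in the closed ball of radius $t/4$. For $x,y\in H$, the value of $g_0$ at their midpoint lies at least $s'\|x-y\|^2/8$ below the level defining $H$. So $H$ contains a ball about that midpoint of radius $c_0\|x-y\|^2$, for a fixed $c_0>0$. The gauge of $H$ is therefore an equivalent norm with modulus of convexity of power type 2. Theorem 1 is proved. $\square$

**The remaining assertions.** A 2-uniformly convex or 2-uniformly smooth renorming passes from $X$ to $L^2(X)$ by integration, and back by restriction. Parts (b) and (c) of the Corollary thus follow from Theorems 1 and 2, with $f=\|\cdot\|$ as the example in (c).

For part (a), observe that when $s=0$, the convexity of $\Theta$ lets us use $\mu=0$ and $s'=0$ in the preceding construction. In a Hilbert space, every other level reduces to this one by passing to $f-sj$ and shrinking the neighborhoods, as in [12].

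In Theorem 3(a), the 2-uniformly convex case is contained in Theorem 1. Suppose instead that $|\cdot|\ge\|\cdot\|$ is an equivalent 2-uniformly smooth norm and that $f$ has growth at a level $s<0$. Define

$$g(y)=\sup_{(x,v)\in\mathcal G}\Big\{f(x)+\langle v,y-x\rangle+\frac s2|y-x|^2\Big\}.$$

On $B_\eta$, the functions in braces are uniformly bounded, uniformly Lipschitz, and $s'$-convex for a common $s'<0$. By (1.1), they lie below $f$. The supremum $g$ inherits all of these properties. For $(x,v)\in\mathcal G$ with $x\in B_\eta$, the corresponding function touches $f$ at $x$ with derivative $v$, so $g(x)=f(x)$ and $v\in\partial g(x)$. Lemma 2, with $\sigma=\eta$ and $R$ small, supplies the model. $\square$
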